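# Two-Sample Flow Matching: Nearly Minimax Velocity Estimation for Bounded Densities without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou & Liu (2025) bound the excess risk of Flow Matching (FM), trained on $n$ target samples and $m\asymp n$ Gaussian prior samples, by $\widetilde{\mathcal O}(n^{-2/(d+5)})$ for a fixed stopping time. We determine how small this risk can be made, even when the prior is unknown. Suppose that both distributions have bounded densities on $[0,1]^d$, with $d\ge2$ fixed. We assume neither smoothness nor positivity. On any time interval, the minimax excess risk is the time average of
$$\min\Big\{1,\ \frac1{m\,t^d}+\frac1{n(1-t)^d}\Big\},$$
up to logarithmic factors in the sample sizes and the length of the interval. On a fixed interval away from the endpoints, the rate is therefore nearly $1/m+1/n$. Two examples show that neither the time average nor the bound on the target density can be dropped. We also find the optimal exponents on $[0,1]$ for Hölder densities bounded away from zero. Our estimator solves a sequence of convex programs and is not a neural empirical risk minimizer.

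## 1. Introduction

Flow Matching learns an ordinary differential equation that carries a prior $\pi_0$ to a target $\pi_1$. Its velocity field is fitted by regressing $X_1-X_0$ on $X_t=(1-t)X_0+tX_1$, where $X_0\sim\pi_0$ and $X_1\sim\pi_1$ are independent (Liu et al., 2023; Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023). The regression needs only samples, so the prior may itself be a data distribution, as in unpaired image translation.

Zhou & Liu (2025) study an empirical loss that pairs each of $n$ target samples with each of $m$ prior samples. For a Gaussian prior, a target on $[0,1]^d$ and a $\zeta$-Lipschitz velocity, their Theorem 4.4 bounds the excess risk on $[0,T]$ by
$$\widetilde{\mathcal O}\Big(\frac{\zeta^{d/2}}{(1-T)^4}\big(n^{-\frac2{d+5}}+n^{\frac{d+1}{2(d+5)}}m^{-\frac12}\big)\Big).\tag{1}$$
This raises two questions. What is the best dependence on the two sample sizes and the time interval? And how much of the answer relies on the prior being smooth and known?

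For a known Gaussian prior, smoothing the data with the prior gives nearly parametric rates at each fixed noise level. When the prior is unknown and rough, that kernel is unavailable, and it cannot even be estimated uniformly consistently in $L^1$. We show that the fast rate survives. Our contributions are the following.

- For two unknown bounded densities on the cube, we construct a velocity estimator and, for $d\ge2$, prove a lower bound that matches it up to logarithms on every time interval.
- We show that estimation becomes impossible on exponentially short intervals around $t=1/2$, or when the target may have atoms.
- For $d\ge2$, we obtain the optimal exponents without early stopping for Hölder densities bounded away from zero. We also give the limit on improvements of (1) for a Gaussian prior.

### 1.1. Assumptions

Fix $M\ge2$.

**Assumption 1.1** (Bounded densities)**.** Both $\pi_0$ and $\pi_1$ belong to $\mathcal P_0(M)$, the class of probability densities on $[0,1]^d$ bounded by $M$.

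**Assumption 1.2** (Hölder densities)**.** For given $\beta_0,\beta_1\ge0$, we have $\pi_i\in\mathcal P_{\beta_i}(M)$. For $\beta>0$, the class $\mathcal P_\beta(M)$ consists of the members of $\mathcal P_0(M)$ that are at least $1/M$ on the cube and have $\beta$-Hölder norm at most $M$ there.

The Hölder norm is the largest of the sup-norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Members of $\mathcal P_2(M)$ have a Lipschitz score on the cube.

Assumption 1.1 provides a little regularity after averaging over time.

**Lemma 1.3.** *Suppose Assumption 1.1 holds. Let $F_t$ be either the density $\pi_t$ of $X_t$ or a coordinate of $\pi_t(x)\,\mathbb E[X_0\mid X_t=x]$. Then, for all $a\in\mathbb R^d$,*
$$\int_{1/2}^1\|F_t(\cdot-a)-F_t\|_{L^2(\mathbb R^d)}^2\,\mathrm dt\le C_dM^2\|a\|.$$

This is a form of the averaging lemma of kinetic theory (Golse et al., 1988). Appendix A.1 gives a direct proof.

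### 1.2. Main Results

We observe independent i.i.d. samples of size $m\geq1$ from $\pi_0$ and $n\geq1$ from $\pi_1$, and put $N=m+n$. The true velocity is $v^*(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$. For an interval $I\subseteq[0,1]$ of positive length, define
$$\mathcal R_I(v)=\frac1{|I|}\int_I\|v(\cdot,t)-v^*(\cdot,t)\|^2_{L^2(\pi_t)}\,\mathrm dt,\qquad 
\mathfrak M_I(\mathcal F_0,\mathcal F_1)=\inf_{\hat v}\sup_{\pi_0\in\mathcal F_0,\,\pi_1\in\mathcal F_1}\mathbb E\,\mathcal R_I(\hat v).$$
The quantity bounded in (1) is $\mathcal R_{[0,T]}$. The proofs of the following results are completed in Appendices C and D.

**Theorem 1.4** (Rate without smoothness)**.** *Let*
$$\rho(t)=\min\Big\{1,\frac1{mt^d}+\frac1{n(1-t)^d}\Big\},\qquad \rho_I=\frac1{|I|}\int_I\rho(t)\,\mathrm dt.$$
*For $d\ge2$ and all $m,n,I$,*
$$c_d\,\rho_I\le\mathfrak M_I\big(\mathcal P_0(M),\mathcal P_0(M)\big)\le C_d\,M\,(\log N)^2\log\frac N{|I|}\;\rho_I .$$
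*The upper bound also holds for $d=1$.*

For fixed $0<\tau<1/2$, the rate on $[\tau,1-\tau]$ is $\widetilde{\mathcal O}(1/m+1/n)$. The dimension enters the constant but not the exponent. Each term of $\rho$ is already necessary when the other endpoint is known to be uniform. Having both endpoints unknown thus costs only logarithms beyond the sum of the two one-sample risks.

**Theorem 1.5** (Rate without early stopping)**.** *Let $d\ge2$, $\beta_0,\beta_1\ge0$ and*
$$r_{m,n}=m^{-\frac{2\beta_0+1}{2\beta_0+d}}+n^{-\frac{2\beta_1+1}{2\beta_1+d}}.$$
*With constants depending only on $d,M,\beta_0,\beta_1$,*
$$c\,r_{m,n}\le\mathfrak M_{[0,1]}\big(\mathcal P_{\beta_0}(M),\mathcal P_{\beta_1}(M)\big)\le C(\log N)^3\,r_{m,n}.$$

**Theorem 1.6** (Two obstructions)**.** *There is $c_d>0$ such that the following hold for all $m,n$.*

*(i) If $1/2\in I$ and $|I|\le c_d2^{-N}$, then $\mathfrak M_I(\mathcal P_0(M),\mathcal P_0(M))\ge c_d$.*

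*(ii) For the known target $\nu=\frac12(\delta_0+\delta_{e_1/2})$, we have $\mathfrak M_{[1/4,1/2]}(\mathcal P_0(M),\{\nu\})\ge c_d$.*

Take $m=n$ and intervals that contain $1/2$ and shrink to it. Theorem 1.4 gives uniform consistency when $\log(1/|I|)=o(n/\log^2n)$. Part (i) rules it out when $\log(1/|I|)\ge Cn$. Part (ii) shows that bounded support of the target is not enough once the prior is unknown.

**Corollary 1.7** (Unbounded priors)**.**

*(i) Suppose $\pi_0,\pi_1$ have densities on $\mathbb R^d$ bounded by $M$, and $\mathbb E\exp(\|X_i\|_\infty/M)\le M$. Then the upper bound of Theorem 1.4 holds with an extra factor $C_{d,M}(\log N)^{d+2}$.*

*(ii) Let $\gamma$ be the standard Gaussian, $d\ge2$, $n\geq2$ and $T\in[1/2,1]$. Up to powers of $\log n$ and constants depending on $d,M$,*
$$\mathfrak M_{[0,T]}\big(\{\gamma\},\mathcal P_2(M)\big)\asymp\min\Big\{\frac1{n(1-T)^{d-1}},\ n^{-\frac5{d+4}}\Big\}.$$
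*The lower bound loses no logarithm. It holds already for targets with $\|\nabla^2\log\pi_1\|_{\mathrm{op}}\le1$ on the cube.*

These last targets satisfy both assumptions of Zhou & Liu, read on the cube. Part (ii) therefore limits every improvement of (1) in their setting.

### 1.3. Related Work

**Known Gaussian Prior** In this case velocity estimation is equivalent to estimating the score of a Gaussian convolution. Zhang et al. (2024) obtain nearly parametric rates at a fixed noise level. Dou et al. (2024) find minimax score estimation rates across noise levels for Hölder targets. Gao & Jiao (2026) prove nearly minimax Wasserstein rates for neural FM on the cube, and the gain from the shortness of the last time blocks appears in their analysis. Corollary 1.7(ii) is a benchmark of this known kind. The new part of our results is the case of two unknown endpoints.

**Two Unknown Endpoints** The closest work is Mena et al. (2025). They analyze several estimators of the rectified flow under smoothness assumptions, and obtain rates and central limit theorems for the transport map. Their bound for the density-based velocity estimator inherits the rates of the two density estimators. For $\beta$-Hölder densities, the usual squared error of density estimation is $n^{-2\beta/(2\beta+d)}$. For the FM excess risk, Theorems 1.4 and 1.5 improve this exponent for every $\beta$ and cover $\beta=0$.

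**Estimation of Convolutions** Root-$n$ estimation of the density of a sum by kernel methods is classical under regularity conditions that control the bias (Frees, 1994; Schick & Wefelmeyer, 2004; Giné & Mason, 2007). We need uniformity over all bounded densities. We must also divide by a convolution that may be very small on an unknown set.

Three ideas in our estimator come from combinatorics. Convolution with an empirical measure concentrates in operator norm, as in Alon & Roichman (1994); see also the sampling argument of Croot & Sisask (2010). We replace a sparse measure by a spectrally close dense one, as in the transference argument of Green (2005). Our weights, which penalize points of high degree, are inspired by graph containers (Kleitman & Winston, 1982).

| | Prior | Regularity | Interval | Excess risk ($m\asymp n$, logarithms omitted) |
|---|---|---|---|---|
| Zhou & Liu (2025) | Gaussian | Lipschitz velocity | $[0,T]$, $T<1$ fixed | $\lesssim n^{-2/(d+5)}$ |
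| Theorem 1.4 | unknown | bounded densities | $[\tau,1-\tau]$, $\tau$ fixed | $\asymp n^{-1}$ |
| Theorem 1.5 | unknown | both in $\mathcal P_\beta(M)$ | $[0,1]$ | $\asymp n^{-(2\beta+1)/(2\beta+d)}$ |

*Table 1.* Bounds on the FM excess risk for targets on $[0,1]^d$, with $d\ge2$ fixed.

## 2. Preliminaries

**Notations** We write $s=1-t$ and $\|\cdot\|$ for the Euclidean norm. Constants $c,C>0$ depend only on $d$ unless stated otherwise. Floors are taken coordinatewise. Functions on a finite set are extended by zero, and $f(R)=\sum_{z\in R}f(z)$. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Flow Matching** The FM loss at time $t$ is $\mathcal L_t(v)=\mathbb E\|X_1-X_0-v(X_t,t)\|^2$. By orthogonality, $\mathcal L_t(v)-\mathcal L_t(v^*)=\|v(\cdot,t)-v^*(\cdot,t)\|^2_{L^2(\pi_t)}$. With $u_t(x)=\mathbb E[X_0\mid X_t=x]$, we have
$$v^*(x,t)=\frac{x-u_t(x)}t=\frac{\mathbb E[X_1\mid X_t=x]-x}{s}.\tag{2}$$
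Exchanging the endpoints replaces $v^*(x,t)$ by $-v^*(x,1-t)$. For the upper bounds it is therefore enough to estimate $u_t$ for $t\ge1/2$.

**Ratios** If $f,f'\ge0$ and $r,r'\in[0,1]^d$, then
$$\max\{f,f'\}\,\|r-r'\|\le\|fr-f'r'\|+\sqrt d\,|f-f'|.\tag{3}$$
This follows from $f(r-r')=fr-f'r'+(f'-f)r'$ and symmetry.

Section 3 reduces the problem to a finite lattice. Section 4 solves the lattice problem, and Section 5 treats lower bounds.

## 3. Approximation

Fix an integer $K\ge2$ and $t\in[1/2,1-1/K]$. Let $U$ be uniform on $\{0,\dots,K-1\}^d$ and independent of $(X_0,X_1)$. Define
$$A=\lfloor K^2sX_0\rfloor+U,\qquad B=\lfloor K^2tX_1\rfloor.\tag{4}$$
Let $f_t$ be the probability mass function of $A+B$, and let $r_t(z)=\mathbb E[X_0\mid A+B=z]$.

**Theorem 3.1.** *Suppose Assumption 1.1 holds. There is a deterministic function $\varepsilon_t\ge0$ with $\int_{1/2}^{1-1/K}\varepsilon_t^2\,\mathrm dt\le CM^2/K$ and the following property. For every $\hat r:\mathbb Z^d\to[0,1]^d$, the field $\hat v(x,t)=(x-\hat r(\lfloor K^2x\rfloor))/t$ satisfies*
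$$\|\hat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\le8\sum_zf_t(z)\|\hat r(z)-r_t(z)\|^2+\varepsilon_t .$$

The proof is in Appendix A.2. The approximation error decays slowly, so $K$ must be large. This is affordable because the statistical error depends on $K$ only logarithmically.

## 4. Generalization

Let $\mathcal A,\mathcal B$ be finite subsets of an abelian group, and let $\Gamma=|\mathcal A+\mathcal B|$. Let $(A,W)\in\mathcal A\times[0,1]^d$ be independent of $B\in\mathcal B$. Denote the probability mass functions of $A$ and $B$ by $p$ and $q$, and set
$$f=p*q,\qquad r(z)=\mathbb E[W\mid A+B=z].$$

**Theorem 4.1.** *Suppose $p\le M/|\mathcal A|$ and $q\le M/|\mathcal B|$. From $m$ independent copies of $(A,W)$ and $n$ independent copies of $B$, one can construct $\hat f\geq0$ and $\hat r$, with values in $[0,1]^d$, such that*
$$\mathbb E\sum_z\Big[f\|\hat r-r\|^2+\big(\sqrt{\hat f}-\sqrt f\big)^2\Big]\le CM(\log N)^2\log(N\Gamma)\Big(\frac{\Gamma}{m|\mathcal B|}+\frac\Gamma{n|\mathcal A|}\Big).$$

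**Proof Sketch** We replace the empirical law of $B$ by a well-spread function $\tilde q$ whose convolution operator is close to the empirical one. We then use $\tilde q$ as a regression kernel. A single such step controls the numerator and denominator of $r$, but it is not accurate enough where $f$ is small. We therefore keep the estimate only where the denominator is large, and repeat on the remaining set with norms adapted to that set. Each round halves the remaining probability mass.

### 4.1. The Estimator

Put $J=\lceil\log_2N\rceil$ and $L=\log(N\Gamma)$. Since $\Gamma\ge\max\{|\mathcal A|,|\mathcal B|\}$, Theorem 4.1 is trivial if $\min\{m,n\}<3J$. Otherwise split each sample into $3J$ batches, of sizes $m'=\lfloor m/(3J)\rfloor$ and $n'=\lfloor n/(3J)\rfloor$, and set
$$\delta=L\Big(\frac\Gamma{m'|\mathcal B|}+\frac\Gamma{n'|\mathcal A|}\Big)\ \ge\ \frac L{m'}+\frac L{n'} .$$

A round takes a set $R\subseteq\mathcal A+\mathcal B$ and a number $\mu>0$. It uses three fresh batches from each sample, with empirical mass functions $\hat p^{(i)},\hat q^{(i)}$ for $i=1,2,3$.

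**Step 1: input weights.** For $x\in\mathcal A$ and $y\in\mathcal B$, let
$$P(x)=\frac1{|\mathcal A|}\,\frac{\mu}{\hat q^{(1)}(R-x)+\mu},\qquad Q(y)=\frac1{|\mathcal B|}\,\frac\mu{\hat p^{(1)}(R-y)+\mu}.$$

**Step 2: output weight.** Let
$$\hat h=\hat p^{(2)}*Q+P*\hat q^{(2)}+\frac\mu\Gamma,\qquad \|F\|_R^2=\sum_{z\in R}\frac{\|F(z)\|^2}{\hat h(z)}.$$
For $g:\mathcal A\to\mathbb R$ and $\varphi:\mathcal B\to\mathbb R$, define the operator seminorms
$$\|g\|_Q=\sup_{\sum\varphi^2/Q\le1}\|g*\varphi\|_R,\qquad\|\varphi\|_P=\sup_{\sum g^2/P\le1}\|g*\varphi\|_R .$$

**Step 3: kernel.** Solve the convex program
$$\tilde q\in\operatorname{argmin}\Big\{\|\varphi-\hat q^{(3)}\|_P:\ \varphi\ge0,\ \sum_{y\in\mathcal B}\frac{\varphi(y)^2}{Q(y)}\le3M\Big\}.$$
With sums over the third batch, and $0/0=0$, put
$$\tilde f(z)=\frac1{m'}\sum_i\tilde q(z-A_i),\qquad\tilde r(z)=\frac{\sum_iW_i\,\tilde q(z-A_i)}{\sum_i\tilde q(z-A_i)}.$$

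**Step 4: acceptance.** Accept the set $D=\{z\in R:\tilde f(z)\ge\hat h(z)/32\}$.

**Lemma 4.2** (One round)**.** *There is $C_1=C_1(d)\ge2$ such that the following holds. If $f(R)\le\mu$ and $\mu\ge C_1M\delta$, then with probability at least $1-N^{-2}$,*
$$f(R\setminus D)\le\frac\mu2,\qquad\sum_{z\in D}\Big[f\|\tilde r-r\|^2+\big(\sqrt{\tilde f}-\sqrt f\big)^2\Big]\le CM\delta .$$

The proof is in Appendix B.

*Proof of Theorem 4.1.* Start from $R_0=\mathcal A+\mathcal B$. While $2^{-k}\ge C_1M\delta$, run a round on $(R_k,2^{-k})$. On its accepted set $D_k$, put $(\hat f,\hat r)=(\tilde f,\tilde r)$, and let $R_{k+1}=R_k\setminus D_k$. On the final remainder put $\hat f=0$ and $\hat r=0$. Since $C_1M\delta>1/N$, there are at most $J$ rounds.

Apply Lemma 4.2 conditionally on the earlier batches. With probability at least $1-J/N^2\ge1-1/N$, every round succeeds. Then $f(R_k)\le2^{-k}$ throughout, the final remainder has mass less than $C_1M\delta$, and the total loss is at most $CJM\delta$.

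If $\sum\hat f>1$, divide $\hat f$ by its sum. This projects $\sqrt{\hat f}$ onto the Euclidean unit ball, so it cannot increase the distance to $\sqrt f$. The loss is now always at most $d+4$. Its expectation is at most $CJM\delta+C/N\le CJM\delta$. The inequalities $m'\ge m/(6J)$ and $n'\ge n/(6J)$ finish the proof. $\square$

### 4.2. Times Near an Endpoint

Near $t=1$, smoothness of the target can be used through an ordinary density estimator.

**Lemma 4.3.** *Suppose Assumption 1.1 holds, and let $\tilde\pi_1\in\mathcal P_0(M)$ be computed from the target sample. There is an estimator $\tilde v$ such that, for every $t\in[1/2,1)$,*
$$\mathbb E\|\tilde v(\cdot,t)-v^*(\cdot,t)\|^2_{L^2(\pi_t)}\le C\Big(\frac Mm+\mathbb EH^2(\tilde\pi_1,\pi_1)\Big).$$

The proof is in Appendix B.3.

## 5. Lower Bounds

One construction gives the lower bounds in Theorems 1.4 and 1.5 and Corollary 1.7.

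**Proposition 5.1.** *Let $\pi_0$ be the uniform density on $[0,1]^d$ or the standard Gaussian. Let $\beta\ge0$ and $\sigma\in(0,1]$. There is a finite family of targets in $\mathcal P_\beta(2)$ such that, for every estimator and every $t$ with $1-t\in[\sigma/2,\sigma]$, the average over the family of $\mathbb E\|\hat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2$ is at least*
$$c_{d,\beta}\min\Big\{\sigma^{2\beta},\frac1{n\sigma^d}\Big\}.$$
*For $\beta=2$, the targets also satisfy $\|\nabla^2\log\pi_1\|_{\mathrm{op}}\le1$ on the cube.*

**Proof Sketch** We place a dipole of amplitude $\theta$ and unknown sign in each cell of a grid of mesh comparable to $\sigma$. Reversing a dipole moves the nearby posterior means by order $\theta\sigma$. By (2), it moves the velocity by order $\theta$. The sign cannot be determined reliably when $n\theta^2\sigma^d$ is small. Appendix C.1 carries out this application of Assouad's method (see Tsybakov, 2009).

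**Resonance** Theorem 1.6(i) uses a different mechanism. Both densities oscillate at the same unknown frequency $k$. The oscillations reinforce each other when $|t-1/2|\lesssim1/k$ and change the velocity by a constant. With exponentially many possible frequencies, the samples cannot reliably detect the oscillation.

## 6. Conclusion

For bounded densities on a cube in fixed dimension, the FM velocity can be estimated at a nearly parametric rate on any fixed interval away from the endpoints. This requires neither smoothness nor knowledge of the prior. The dimension-dependent exponents on $[0,1]$ come entirely from times near $0$ and $1$, and for $d\ge2$ we have identified them for Hölder densities bounded away from zero.

Our results concern the regression risk. We prove no guarantee for the flow generated by the estimated field. It also remains open whether minimizing the all-pairs loss over a standard network class attains the same rates.

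## References

Albergo, M. S. and Vanden-Eijnden, E. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

Alon, N. and Roichman, Y. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5, 1994.

Croot, E. and Sisask, O. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.*, 20, 2010.

Dou, Z., Kotekal, S., Xu, Z., and Zhou, H. H. From optimal score matching to optimal sampling. arXiv:2409.07032, 2024.

Frees, E. W. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 1994.

Gao, Y. and Jiao, Y. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.

Giné, E. and Mason, D. M. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 2007.

Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76, 1988.

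Green, B. Roth's theorem in the primes. *Ann. of Math.*, 161, 2005.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.

Liu, X., Gong, C., and Liu, Q. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

Mena, G., Kuchibhotla, A. K., and Wasserman, L. Statistical properties of rectified flow. arXiv:2511.03193, 2025.

Schick, A. and Wefelmeyer, W. Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16, 2004.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Zhang, K., Yin, H., Liang, F., and Liu, J. Minimax optimality of score-based diffusion models: Beyond the density lower bound assumptions. *ICML*, 2024.

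Zhou, Z. and Liu, W. An error analysis of flow matching for deep generative modeling. *ICML*, 2025.

## A. Approximation Error

### A.1. Proof of Lemma 1.3

In this proof, hats denote Fourier transforms. We have $\widehat F_t(\xi)=\widehat g(s\xi)\widehat\pi_1(t\xi)$, where $g(x)$ is $\pi_0(x)$ or $x_l\pi_0(x)$.

For a unit vector $\vartheta$, the function $\lambda\mapsto\widehat g(\lambda\vartheta)$ is the Fourier transform of the marginal of $g$ in direction $\vartheta$. This marginal is bounded by $CM$ and has integral at most one. By Plancherel's identity,
$$\int_{\mathbb R}|\widehat g(\lambda\vartheta)|^2\,\mathrm d\lambda\le CM.$$

Write $\xi=\varrho\vartheta$ and substitute $(\lambda,\lambda')=(s\varrho,t\varrho)$. Then $\mathrm d\lambda\,\mathrm d\lambda'=\varrho\,\mathrm d\varrho\,\mathrm dt$, and $\varrho\le2\lambda'$ for $t\ge1/2$. Hence
$$\begin{aligned}
\int_{1/2}^1\!\int\|\xi\||\widehat F_t(\xi)|^2\,\mathrm d\xi\,\mathrm dt
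&\le\int_{S^{d-1}}\int_0^\infty|\widehat g(\lambda\vartheta)|^2\mathrm d\lambda\int_0^\infty(2\lambda')^{d-1}|\widehat\pi_1(\lambda'\vartheta)|^2\mathrm d\lambda'\,\mathrm d\vartheta\\
&\le CM\|\pi_1\|_{L^2}^2\le CM^2.
\end{aligned}$$
The lemma follows from $|e^{-\mathrm ia\cdot\xi}-1|^2\le2\|a\|\|\xi\|$ and Plancherel's identity. $\square$

### A.2. Proof of Theorem 3.1

Let $V$ be uniform on $[0,1)^d$ and independent of everything else, and put $Y=(A+B+V)/K^2$. Then $Y$ has density $\bar f(x)=K^{2d}f_t(\lfloor K^2x\rfloor)$, and $\mathbb E[X_0\mid Y=x]$ equals $\bar r(x)=r_t(\lfloor K^2x\rfloor)$.

By (4), $Y=X_t-\Delta+\Xi$. Here $\Delta\in[0,2/K^2)^d$ is a function of $(X_0,X_1)$, and $\Xi=(U+V)/K^2$ is independent of $(X_0,X_1)$ and uniform on $[0,1/K)^d$. Given $(X_0,X_1)$, the laws of $Y$ and $X_t+\Xi$ are within $2d/K$ in total variation. If $\chi$ is the density of $\Xi$, it follows that
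$$\|\bar f-\pi_t*\chi\|_{L^1}+\|\bar f\bar r-(\pi_tu_t)*\chi\|_{L^1}\le C/K.$$

Set $e_t=\|\bar f-\pi_t\|_{L^1}+\|\bar f\bar r-\pi_tu_t\|_{L^1}$. All these functions are supported in $[0,2]^d$. The last display, Lemma 1.3 and Jensen's inequality therefore give $\int e_t^2\,\mathrm dt\le CM^2/K$.

Regard $\hat r$ as a function of $x$ through $\lfloor K^2x\rfloor$. Since $\hat r,\bar r,u_t$ take values in $[0,1]^d$,
$$\int\pi_t\|\hat r-\bar r\|^2\le\sum_zf_t\|\hat r-r_t\|^2+d\,e_t.$$
By (3),
$$\int\pi_t\|\bar r-u_t\|^2\le\sqrt d\int\pi_t\|\bar r-u_t\|\le d\,e_t .$$
Together with (2) and $t\ge1/2$, these bounds prove the theorem with $\varepsilon_t=16d\,e_t$. $\square$

## B. Generalization Error

### B.1. Concentration Inequalities

If $\bar\xi$ is the average of $k$ i.i.d. variables in $[0,b]$ with mean $\nu$, Bernstein's inequality gives, for all $\lambda>0$,
$$\mathbb P\big(|\bar\xi-\nu|>(\nu+\lambda)/2\big)\le2e^{-k\lambda/(10b)}.\tag{5}$$

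We also use the following consequence of the rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S$ be a random $d_1\times d_2$ matrix with $\|S\|_{\mathrm{op}}\le b$ and $\|\mathbb ESS^\top\|_{\mathrm{op}},\|\mathbb ES^\top S\|_{\mathrm{op}}\le\mathsf v$. Let $\bar S$ be the average of $k$ independent copies. With probability at least $1-(d_1+d_2)e^{-\lambda}$,
$$\|\bar S-\mathbb ES\|_{\mathrm{op}}\le C\big(\sqrt{\mathsf v\lambda/k}+b\lambda/k\big).\tag{6}$$

### B.2. Proof of Lemma 4.2

We may assume $R\neq\emptyset$. At each step we condition on the previous batches and on the success of the previous steps.

• **Input weights.** Let $a(x)=q(R-x)$ and $b(y)=p(R-y)$. Then
$$\sum_xp(x)a(x)=\sum_yq(y)b(y)=f(R)\le\mu.$$
Apply (5) with $\lambda=\mu$. Outside an event of probability $4\Gamma e^{-C_1L/10}$, we have for all $x\in\mathcal A$
$$\tfrac12(a(x)+\mu)\le\hat q^{(1)}(R-x)+\mu\le\tfrac32(a(x)+\mu),$$
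and likewise for $b$ and $\hat p^{(1)}$. The upper inequalities and the bounds on $p,q$ give
$$\sum\frac{p^2}P\le\frac{3M}{2\mu}\sum p\,(a+\mu)\le3M,\qquad\sum\frac{q^2}Q\le3M.\tag{7}$$
The definitions and the lower inequalities give
$$P\le\frac1{|\mathcal A|},\qquad Pa\le\frac{2\mu}{|\mathcal A|},\qquad Q\le\frac1{|\mathcal B|},\qquad Qb\le\frac{2\mu}{|\mathcal B|}.\tag{8}$$

• **Output weight.** Let $h=p*Q+P*q+\mu/\Gamma$. By (8),
$$h(R)\le\sum Qb+\sum Pa+\mu\le5\mu.$$
For each $z\in R$, the value $(\hat p^{(2)}*Q)(z)$ is an average of $m'$ variables in $[0,1/|\mathcal B|]$. Similarly, $(P*\hat q^{(2)})(z)$ is an average of $n'$ variables in $[0,1/|\mathcal A|]$. Apply (5) to both with $\lambda=\mu/(2\Gamma)$. Outside an event of probability $4\Gamma e^{-C_1L/20}$, we get $|\hat h-h|\le h/2$ on $R$. Thus
$$\hat h\ge\max\{h/2,\ \mu/\Gamma\}\ \text{ on }R,\qquad\hat h(R)\le8\mu.\tag{9}$$

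• **Operator bounds.** The seminorm $\|g\|_Q$ is the operator norm of the $R\times\mathcal B$ matrix with entries $g(z-y)\sqrt{Q(y)/\hat h(z)}$.

Let $\omega$ be either the constant $1$ or a coordinate of $W$. Put $g(x)=\mathbb E[\omega\mathbf 1\{A=x\}]$, so that $0\le g\le p$. Let $\hat g$ be its empirical version on the third batch. The matrix of $\hat g$ is an average of $m'$ independent copies of
$$S(z,y)=\omega\,\mathbf 1\{z=A+y\}\sqrt{Q(y)/\hat h(z)}.$$
Every row and column of $S$ has at most one nonzero entry. Hence $SS^\top$ and $S^\top S$ are diagonal. By (8) and (9),
$$\|S\|_{\mathrm{op}}^2\le\frac\Gamma{\mu|\mathcal B|},\qquad
\mathbb E(SS^\top)_{zz}\le\frac{(p*Q)(z)}{\hat h(z)}\le2,\qquad
\mathbb E(S^\top S)_{yy}\le\frac\Gamma\mu Q(y)b(y)\le\frac{2\Gamma}{|\mathcal B|}.$$
Apply (6) with $\lambda=C_0L$, where $C_0=C_0(d)$ is fixed below. Since $\mu\ge L/m'$,
$$\|\hat g-g\|_Q^2\le C\frac{L\Gamma}{m'|\mathcal B|}\Big(1+\frac L{m'\mu}\Big)\le C\delta.$$
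Exchanging the two samples gives $\|\hat q^{(3)}-q\|_P^2\le C\delta$. These $d+2$ bounds fail with total probability at most $2(d+2)\Gamma e^{-C_0L}$.

• **Numerator and denominator.** By (7), $q$ is feasible in Step 3. Therefore $\|\tilde q-q\|_P\le2\|\hat q^{(3)}-q\|_P$. Now write
$$\hat g*\tilde q-g*q=(\hat g-g)*\tilde q+g*(\tilde q-q).$$
Both $\sum\tilde q^2/Q$ and $\sum g^2/P$ are at most $3M$, so
$$\|\hat g*\tilde q-g*q\|_R\le\sqrt{3M}\big(\|\hat g-g\|_Q+\|\tilde q-q\|_P\big)\le C\sqrt{M\delta}.$$
Letting $\omega$ run through its $d+1$ choices yields
$$\|\tilde f-f\|_R^2+\|\tilde f\tilde r-fr\|_R^2\le C_2M\delta,\tag{10}$$
where $C_2$ depends on $d$ and $C_0$ but not on $C_1$.

• **The accepted set.** On $D$ we have $\tilde f\ge\hat h/32$. By (3),
$$f\|\tilde r-r\|^2\le\frac{32\big(\|\tilde f\tilde r-fr\|+\sqrt d\,|\tilde f-f|\big)^2}{\hat h},\qquad
\big(\sqrt{\tilde f}-\sqrt f\big)^2\le\frac{32(\tilde f-f)^2}{\hat h}.$$
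Summing over $D$ and using (10) proves the second claim.

• **The remaining set.** By the definition of $D$, the Cauchy–Schwarz inequality, (9) and (10),
$$f(R\setminus D)\le\frac{\hat h(R)}{32}+\sqrt{\hat h(R)}\,\|\tilde f-f\|_R\le\frac\mu4+\sqrt{8C_2\mu M\delta}.$$
This is at most $\mu/2$ if $C_1\ge128C_2$.

Finally, $e^L=N\Gamma\ge2$. We can therefore choose first $C_0$ and then $C_1$ so large that the failure probabilities sum to at most $N^{-2}$. $\square$

### B.3. Proof of Lemma 4.3

Condition on $\tilde\pi_1$. Let $F(a,x)=\pi_0(a)t^{-d}\pi_1((x-sa)/t)$ be the joint density of $(X_0,X_t)$. Define $\tilde F$ in the same way from $\tilde\pi_1$, and put
$$\tilde\pi_t(x)=\int\tilde F(a,x)\,\mathrm da,\qquad e(x)=\int\big(\sqrt F-\sqrt{\tilde F}\big)^2\mathrm da.$$
Then $\int e=H^2(\tilde\pi_1,\pi_1)$. The triangle and Cauchy–Schwarz inequalities give
$$(\sqrt{\tilde\pi_t}-\sqrt{\pi_t})^2\le e,\qquad\Big(\int|F-\tilde F|\,\mathrm da\Big)^2\le2(\pi_t+\tilde\pi_t)\,e.\tag{11}$$

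For the prior samples $X_{0,i}$, let $k_i(x)=t^{-d}\tilde\pi_1((x-sX_{0,i})/t)$. Define $\tilde u=\sum k_iX_{0,i}/\sum k_i$, with $0/0=0$, and $\tilde v=(x-\tilde u)/t$.

Each $k_i(x)$ lies in $[0,2^dM]$ and has mean $\tilde\pi_t(x)$. The averages $\frac1m\sum k_i$ and $\frac1m\sum k_iX_{0,i}$ thus have variance at most $CM\tilde\pi_t/m$. Their biases as estimates of $\pi_t$ and $\pi_tu_t$ are bounded through (11). By (3),
$$\pi_t^2\,\mathbb E\|\tilde u-u_t\|^2\le C(\pi_t+\tilde\pi_t)(e+M/m).$$
Where $\tilde\pi_t\le4\pi_t$, this gives $\pi_t\,\mathbb E\|\tilde u-u_t\|^2\le C(e+M/m)$. Elsewhere (11) gives $\pi_t\le e$, so the same bound holds. Integrate over $[0,1]^d$ and use (2). $\square$

## C. Lower Bounds

We use the following two-point bound. Suppose two laws of the data are within $1/2$ in total variation, and two nonnegative losses satisfy $\ell+\ell'\ge\Delta$ for all data. Integrating against the minimum of the two laws gives
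$$\mathbb E\ell+\mathbb E'\ell'\ge\Delta/2.\tag{12}$$

### C.1. Proof of Proposition 5.1

• **The family.** Fix a nonzero smooth function $\psi$ with compact support in $(-1/2,1/2)^d$. Choose it odd in the first coordinate, with $y_1\psi(y)\ge0$ and $|\psi|\le1$.

Let $\kappa=\kappa(d)\le1/4$ be a small constant, fixed below. Partition the cube into cells $\mathcal Q_k$ with centers $y^k$ and side $w=1/\lceil2/(\kappa\sigma)\rceil$. For $s\in[\sigma/2,\sigma]$ we have $\kappa s/3\le w\le\kappa s$. Put $\psi_k(y)=\psi((y-y^k)/w)$ and, for signs $\omega_k\in\{\pm1\}$,
$$\pi_1^\omega=1+\theta\sum_k\omega_k\psi_k,\qquad\theta=c_0\min\{w^\beta,(nw^d)^{-1/2}\}.\tag{13}$$

For small $c_0=c_0(d,\beta)\le1/4$, these densities take values in $[1/2,3/2]$ on the cube and belong to $\mathcal P_\beta(2)$. For $\beta=2$, also $\|\nabla^2\log\pi_1^\omega\|_{\mathrm{op}}\le C\theta/w^2\le1$.

Two densities that differ in one sign have $\chi^2$-divergence at most $8\theta^2w^d\le1/(2n)$. By Pinsker's inequality, the corresponding laws of the data are within $1/2$ in total variation.

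• **Local estimates.** Fix $t$ with $s\in[\sigma/2,\sigma]$. Let $x^0$ be the center of symmetry of $\pi_0$, and define
$$E_k=ty^k+sx^0+s[-\kappa,\kappa]^d.$$
For $x\in E_k$, write $G(y)=s^{-d}\pi_0((x-ty)/s)$. Then $\pi_t^\omega(x)=\int G\pi_1^\omega$. Let $b^\omega(x)=\mathbb E_\omega[X_1\mid X_t=x]$. We claim that, with constants independent of $\kappa$,
$$c\le\pi_t^\omega(x)\le C,\qquad\|b^\omega(x)-y^k\|\le Cs.\tag{14}$$

For the upper bound on the density, use $\pi_t^\omega\le\min\{s^{-d}\|\pi_0\|_\infty,\frac32t^{-d}\}$. For the lower bound, consider the points $y$ of the cube with $\|y-y^k\|_\infty\le s/4$. They have volume at least $(s/4)^d$, and $G(y)\ge cs^{-d}$ there.

The bound on $b^\omega$ is trivial for $s\ge1/2$. For $s<1/2$, substitute $\xi=(x-ty)/s$. Then $G(y)\,\mathrm dy=t^{-d}\pi_0(\xi)\,\mathrm d\xi$ and $\|y-y^k\|\le2s(\|\xi-x^0\|+\sqrt d)$. Integrating and dividing by $\pi_t^\omega(x)$ proves (14).

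• **Separation.** Let $\omega'$ be obtained from $\omega$ by changing $\omega_k$ from $-1$ to $1$. For $x\in E_k$,
$$\pi_t^{\omega'}(x)\big(b_1^{\omega'}(x)-b_1^\omega(x)\big)=2\theta\Big[\int(y_1-y_1^k)\psi_kG\,\mathrm dy+\big(y_1^k-b_1^\omega(x)\big)\int\psi_kG\,\mathrm dy\Big].$$
For $y\in\mathcal Q_k$, the point $(x-ty)/s$ is within $3\kappa/2$ of $x^0$ in the sup-norm. In that region both priors satisfy $\pi_0\ge c$ and $\|\nabla\pi_0\|\le C\kappa$.

The first integral is therefore at least $cw^{d+1}s^{-d}$. Since $\int\psi_k=0$, we also have $|\int\psi_kG|\le C\kappa w^{d+1}s^{-d-1}$. By (14), the bracket is at least $(c-C\kappa)w^{d+1}s^{-d}$. Fix $\kappa$ so that $C\kappa\le c/2$. Then (2), (14) and $w\ge\kappa s/3$ give
$$\|v^{\omega'}(x,t)-v^\omega(x,t)\|\ge c\theta\qquad(x\in E_k).\tag{15}$$

• **Summation.** The sets $E_k$ have bounded overlap. If $t\ge1/2$, their centers form a grid of spacing at least $\kappa s/6$. If $t<1/2$, there are at most $(6/\kappa)^d$ cells in total. Hence, by (14),
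$$\|\hat v(\cdot,t)-v^\omega(\cdot,t)\|^2_{L^2(\pi_t^\omega)}\ge c\sum_k\int_{E_k}\|\hat v-v^\omega\|^2\,\mathrm dx.$$
We have $|E_k|\ge w^d$. By (12) and (15), the expectation of the $k$-th term, averaged over $\omega$, is at least $c\theta^2w^d$. Summing over the $w^{-d}$ cells gives $c\theta^2$, which is the claimed bound. $\square$

### C.2. Proof of Theorem 1.6(i)

Let $k_0=C_*2^N$, where $C_*$ is a large absolute integer. For $k\in\{k_0+1,\dots,2k_0\}$, define densities on the cube by
$$\pi_0^k(x)=1+\cos(2\pi kx_1)\mathbf 1\{x_1\le\tfrac12\},\qquad\pi_1^k(x)=1+\cos(2\pi kx_1)\mathbf 1\{x_1\ge\tfrac12\}.$$
They belong to $\mathcal P_0(2)$. The index $0$ will denote the pair of uniform densities.

We have $\int\pi_i^k\pi_i^{k'}=1+\frac14\mathbf 1\{k=k'\}$. The uniform mixture over $k$ of the laws of the data thus has $\chi^2$-divergence at most $(5/4)^N/k_0\le1$ from the law with index $0$. Their total variation distance is at most $1/2$.

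Let $X,Y,Z$ be the first coordinates of $X_0,X_1,X_t$. Under the pair $k$, integration by parts gives, up to errors $\mathcal O(1/k)$,
$$\mathbb Ee^{2\pi\mathrm ikX}=\mathbb Ee^{2\pi\mathrm ikY}=\tfrac14,\qquad\mathbb E[Xe^{2\pi\mathrm ikX}]=\tfrac1{16},\qquad\mathbb E[Ye^{2\pi\mathrm ikY}]=\tfrac3{16}.$$
Since $Z=(X+Y)/2+(t-\frac12)(Y-X)$, independence gives, for $t\in I$,
$$\mathbb E\big[v_1^k(X_t,t)\cos(4\pi kZ)\big]=\mathbb E\big[(Y-X)\cos(4\pi kZ)\big]=\tfrac1{32}+\mathcal O(1/k+k|I|).$$
Choose $C_*$ large and then $c_d$ small. It follows that $\|v_1^k(\cdot,t)\|_{L^2(\pi_t^k)}\ge1/40$ for all $t\in I$.

For the uniform pair with $t\ge1/2$ and $z\le1/2$, we have $\mathbb E[X\mid Z=z]=\min\{z/(2s),1/2\}$. By (2) and symmetry, $|v_1^0|\le|2t-1|$ for all $t$. On $I$ this is at most $1/200$ when $c_d$ is small. Thus $\|v^k-v^0\|_{L^2(\pi_t^k)}\ge1/50$ on $I$.

Since $\pi_t^k\le4\pi_t^0$, every field $v$ satisfies
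$$\min_k\mathcal R_I^k(v)^{1/2}+2\,\mathcal R_I^0(v)^{1/2}\ge1/50.$$
Apply (12) to the uniform pair and the mixture, with losses $\mathcal R_I^0(\hat v)$ and $\min_k\mathcal R_I^k(\hat v)$. $\square$

### C.3. Proof of Theorem 1.6(ii)

Use the cells and bumps of Appendix C.1, now with $1/w$ even, $w<1/6$ and $mw^d\le1/4$. Let $\pi_0^\omega=1+\frac12\sum_k\omega_k\psi_k$. As before, the laws of the data for neighboring sign vectors are within $1/2$ in total variation.

Fix $t\in[1/4,1/2]$. Put $a=x/s$ and $a'=a-\frac t{2s}e_1$. Then
$$\mathbb P(X_1=e_1/2\mid X_t=x)=\frac{\pi_0^\omega(a')}{\pi_0^\omega(a)+\pi_0^\omega(a')}.$$
Suppose $a\in\mathcal Q_k\subseteq\{a_1\ge1/2\}$. Since $t/(2s)\in[1/6,1/2]$, the point $a'$ lies in the cube but outside $\mathcal Q_k$. Reversing $\omega_k$ changes the displayed probability by at least $|\psi_k(a)|/18$. By (2), it changes the velocity by at least $|\psi_k(a)|/36$.

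The sets $s\mathcal Q_k$ have disjoint interiors, and $\pi_t^\omega\ge s^{-d}/4$ on them. By (12), each of these $w^{-d}/2$ cells contributes at least $c\int\psi_k^2\geq cw^d$ to the risk averaged over $\omega$. Sum over the cells and integrate in $t$. $\square$

## D. Proof of Main Results

### D.1. Proof of Theorem 1.4

• **Upper bound.** Let $K=\lceil N^2/|I|\rceil$. By symmetry we treat $t\ge1/2$. If $s<1/K$, then $\rho(t)=1$, and we use $\hat v=0$, whose squared error is at most $d$.

Otherwise form copies of $(A,X_0)$ and $B$ from the samples as in (4), with independent copies of $U$. Since $s,t\ge1/K$, the variables $A$ and $B$ take values in
$$\mathcal A=\{0,\dots,\lceil2sK^2\rceil-1\}^d,\qquad\mathcal B=\{0,\dots,\lceil2tK^2\rceil-1\}^d.$$
Their mass functions satisfy $p\le M(sK^2)^{-d}\le3^dM/|\mathcal A|$ and $q\le3^dM/|\mathcal B|$. Moreover $\Gamma\le(2K^2)^d$, so
$$\Gamma/|\mathcal A|\le s^{-d},\qquad\Gamma/|\mathcal B|\le t^{-d},\qquad\log(N\Gamma)\le C\log(N/|I|).$$

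Apply Theorem 4.1 with $W=X_0$ and density bound $3^dM$, and then Theorem 3.1. Since the lattice regression loss never exceeds $d$,
$$\mathbb E\|\hat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\le CM(\log N)^2\log(N/|I|)\,\rho(t)+\varepsilon_t.$$
By the Cauchy–Schwarz inequality, $\varepsilon_t$ contributes at most $CM/\sqrt{K|I|}\le CM/N\le CM\rho_I$ to the average over $I$.

As $t$ and the data vary, only finitely many convex programs occur. Fixing one minimizer for each makes $\hat v$ jointly measurable. Averaging $\hat v$ over the copies of $U$ removes the auxiliary randomness without increasing the risk.

• **Lower bound.** Let $\phi(s)=\min\{1,1/(ns^d)\}$, and let $[s_0,s_1]$ be the closure of $1-I$. Put $a=\max\{s_0,n^{-1/d}\}$ and $\sigma=\min\{s_1,2a\}$. Then $\sup_{[s_0,s_1]}\phi=\phi(a)\le2^d\phi(\sigma)$. We claim that
$$\big|[s_0,s_1]\cap[\sigma/2,\sigma]\big|\,\phi(\sigma)\ge c\int_{s_0}^{s_1}\phi.$$
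If $\sigma=s_1$, the intersection contains at least half of $[s_0,s_1]$. If $\sigma=2a$, it has length $a$, while $d\ge2$ gives $\int_{s_0}^\infty\phi\le2a\phi(a)$. The claim follows in both cases.

Apply Proposition 5.1 with $\beta=0$ and the uniform prior, and integrate over this intersection. The minimax risk is at least $c|I|^{-1}\int_I\phi(1-t)\,\mathrm dt$. Exchanging the endpoints gives the same bound with $\min\{1,1/(mt^d)\}$ as the integrand. The two integrands sum to at least $\rho(t)$. $\square$

### D.2. Proof of Theorem 1.5

For the lower bound, apply Proposition 5.1 with the uniform prior, $\beta=\beta_1$ and $\sigma=n^{-1/(2\beta_1+d)}$. Integrating over $s\in[\sigma/2,\sigma]$ gives $c\sigma^{2\beta_1+1}$. Exchanging the endpoints gives the other term.

For the upper bound, we first choose a density estimator. If $\beta_1>0$, project the empirical measure onto piecewise polynomials of degree $\lceil\beta_1\rceil-1$ on a grid of mesh $\eta\asymp n^{-1/(2\beta_1+d)}$. In $L^2$, the squared bias is $\mathcal O(\eta^{2\beta_1})$ and the variance is $\mathcal O(\eta^{-d}/n)$. Then project in $L^2$ onto the closed convex set $\mathcal P_0(M)$. Since $\pi_1\ge1/M$, the result satisfies
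$$\mathbb EH^2(\tilde\pi_1,\pi_1)\le M\,\mathbb E\|\tilde\pi_1-\pi_1\|_{L^2}^2\le Cn^{-2\beta_1/(2\beta_1+d)}.\tag{16}$$
If $\beta_1=0$, the resulting bound on $\mathbb EH^2$ holds for the uniform density.

Let $\tau_0=\frac14m^{-1/(2\beta_0+d)}$ and $\tau_1=\frac14n^{-1/(2\beta_1+d)}$. On $[\tau_0,1-\tau_1]$, Theorem 1.4 gives integrated risk at most
$$C(\log N)^3\big(\tau_0^{1-d}/m+\tau_1^{1-d}/n\big)\le C(\log N)^3r_{m,n}.$$
On $[1-\tau_1,1]$, Lemma 4.3 and (16) give at most $C\tau_1(1/m+n^{-2\beta_1/(2\beta_1+d)})\le Cr_{m,n}$. The interval $[0,\tau_0]$ is symmetric. $\square$

### D.3. Proof of Corollary 1.7

Constants here may also depend on $M$.

• **Part (i).** Let $\ell=M\log(MN^8)$, so that $\mathbb P(\|X_i\|_\infty>\ell)\le N^{-8}$. If any observation lies outside $[-\ell,\ell]^d$, output zero. This contributes $\mathcal O(N^{-7})$ to the risk.

Otherwise the observations are conditionally i.i.d. from the two laws conditioned on this box. Rescaled to the unit cube, these laws have densities at most $2M(2\ell)^d$. Apply Theorem 1.4, scale back, and set the field to zero outside the box. The risk bound for the conditioned pair gains a factor $C\ell^{d+2}$, and the field is bounded by $C\ell$.

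Let $\mathcal L_t^\circ$ be the FM loss of the conditioned pair, and let $\epsilon\le2N^{-8}$ be the probability that $X_0$ or $X_1$ leaves the box. For any $v$ bounded by $C\ell$, the Cauchy–Schwarz inequality gives
$$\mathcal L_t(v)\le(1-\epsilon)\mathcal L_t^\circ(v)+C\ell^2\sqrt\epsilon.$$
Also $\inf\mathcal L_t\ge(1-\epsilon)\inf\mathcal L_t^\circ$. Passing to the original pair therefore adds at most $C\ell^2N^{-4}$ to the excess risk. This proves (i).

• **Part (ii).** For the lower bound, apply Proposition 5.1 with the Gaussian prior, $\beta=2$ and $\sigma=\max\{n^{-1/(d+4)},2(1-T)\}$. The times with $s\in[\sigma/2,\sigma]$ lie in $[0,T]$. Integrating over them gives $c\sigma^{1-d}/n$, which has the stated order.

For the upper bound, simulate $m=n^d$ Gaussian samples and truncate as in part (i). Let $\tau=\frac14n^{-1/(d+4)}$. On $[0,\min\{T,1-\tau\}]$, part (i) gives integrated risk
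$$\widetilde{\mathcal O}\Big(m^{-1/d}+\frac{\max\{1-T,\tau\}^{1-d}}n\Big).$$
If $T>1-\tau$, apply Lemma 4.3 and (16) to the truncated and rescaled pair on $[1-\tau,T]$. Hellinger distance is unchanged by rescaling, so this interval contributes $\widetilde{\mathcal O}(\tau n^{-4/(d+4)})=\widetilde{\mathcal O}(n^{-5/(d+4)})$. Both contributions have the stated order. $\square$
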